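# Adding and sharing $L^p$-quantiles: From the union bound to subadditivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** $L^p$-quantiles connect Value at Risk ($p=1$) with expectiles ($p=2$), and they are not subadditive when $p\ne2$. We determine what they satisfy instead. For $p>1$, $p\neq2$, attach to a level $\tau$ the number $\varepsilon_p(\tau)=\{1+(\tau/(1-\tau))^{1/|p-2|}\}^{-1}$. For arbitrarily dependent losses with finite moments of order $p-1$, the $L^p$-quantile of a sum is at most the sum of the $L^p$-quantiles, provided that the number attached to the sum is the total of those attached to the summands. On an atomless space this bound is attained for every aggregate loss. An inf-convolution of $L^p$-quantiles is therefore again an $L^p$-quantile when the total is below one, and we find all optimal allocations. Among M-quantiles with an odd, continuous and strictly increasing influence function, stability under inf-convolution characterizes the powers. For a heavy-tailed loss with tail index $\gamma<1/(p-1)$, optimal sharing among $d$ entities multiplies capital by a factor tending to $d^{-\gamma|p-2|}$ as $\tau\uparrow1$. We also construct the smallest law-invariant convex risk measure dominating an $L^p$-quantile on bounded losses, and we extend the inequality for sums to the spectra of noncommuting Hermitian matrices.

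*Keywords:* coherence; expectiles; heavy tails; inf-convolution; $L^p$-quantiles; M-quantiles; risk sharing; trace inequalities

## 1. Introduction

A risk measure used to set capital should indicate how the capital of a portfolio relates to that of its parts. The answer proposed by Artzner *et al.* [1] is subadditivity, one of their axioms of coherence. The quantile $q_\tau(X;1)$ of a loss $X$, or Value at Risk, violates this axiom, but the union bound supplies a substitute:
$$q_{1-\alpha-\beta}(X+Y;1)\le q_{1-\alpha}(X;1)+q_{1-\beta}(Y;1).\tag{1}$$
Embrechts *et al.* [12] showed that every aggregate loss can be split so that (1) is an equality, and built on this a theory of quantile-based risk sharing.

The $L^p$-quantiles of Chen [7], a subclass of the M-quantiles of Breckling and Chambers [6], also take the size of losses into account. For $p>1$ and $X$ in $\mathcal X_p=\{X:\mathbb E|X|^{p-1}<\infty\}$, the $L^p$-quantile $q_\tau(X;p)$ is the unique solution $m$ of
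$$\tau\,\mathbb E(X-m)_+^{p-1}=(1-\tau)\,\mathbb E(X-m)_-^{p-1},\tag{2}$$
where $x_\pm=\max(\pm x,0)$. Daouia *et al.* [8] developed their extreme value theory and argued for $1<p<2$ as a compromise between robustness and tail sensitivity. They also pointed to a drawback: only expectiles ($p=2$, $\tau\ge1/2$) are coherent, see Bellini *et al.* [3] and Ziegel [25]. An intermediate power thus seems to give up both (1) and subadditivity. What, then, replaces subadditivity for $L^p$-quantiles?

The existing theory of risk sharing does not answer this question. It covers convex risk measures (Barrieu and El Karoui [2]) and, more generally, those that respect convex order (Mao and Wang [18]). The results of [12] have been extended to heterogeneous beliefs (Embrechts *et al.* [11]), tail risk measures (Liu *et al.* [16]) and quantiles under ambiguity (Liu *et al.* [17]), and their optimal allocations were characterized by Wang and Wei [23]. For $p\notin\{1,2\}$, however, an $L^p$-quantile does not respect convex order, and there is no part of the distribution that it ignores. To our knowledge, no analogue of (1) is available for it.

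We show that an exact analogue exists for every such $p$: levels add after an explicit transformation, which depends on $p$ only through $|p-2|$. This addition law solves the risk sharing problem in closed form, and it distinguishes $L^p$-quantiles from the other M-quantiles with an odd, continuous and strictly increasing influence function. One may also restore subadditivity by keeping the level and enlarging the risk measure. We determine the least enlargement, which plays for $L^p$-quantiles the role of Expected Shortfall.

Section 2 states the addition law. Section 3 treats risk sharing at fixed and extreme levels, together with the converse for M-quantiles. Section 4 constructs the coherent majorant, and Section 5 gives the matrix version of the law. All proofs are in the Appendix.

## 2. $L^p$-quantiles of a sum

Unless stated otherwise, $p>1$, $p\neq2$, $d\ge2$, levels lie in $(0,1)$ and the probability space is atomless. Define the decreasing bijection of $(0,1)$
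$$\varepsilon_p(\tau)=\frac{(1-\tau)^{1/|p-2|}}{\tau^{1/|p-2|}+(1-\tau)^{1/|p-2|}}.$$

**Theorem 1.** *Assume that:*

- *$X_1,\dots,X_d\in\mathcal X_p$, on an arbitrary probability space;*
- *$\varepsilon_p(\tau)=\varepsilon_p(\tau_1)+\dots+\varepsilon_p(\tau_d)$.*

*Then*
$$q_\tau(X_1+\dots+X_d;p)\le q_{\tau_1}(X_1;p)+\dots+q_{\tau_d}(X_d;p).\tag{3}$$

As $p\downarrow1$, the condition on the levels becomes that of (1). As $p\to2$ with all $\tau_i>1/2$, it becomes $\tau=\min_i\tau_i$, which corresponds to the subadditivity of expectiles. In between we have, for instance,
$$q_{70/71}(X+Y;3/2)\le q_{0.99}(X;3/2)+q_{0.99}(Y;3/2).$$
Since $\varepsilon_3(\tau)=1-\tau$, the $L^3$-quantiles obey exactly the same rule (1) as ordinary quantiles. Applied to an empirical measure, (3) holds for the sample $L^p$-quantiles of every multivariate data set.

## 3. Sharing a loss

Suppose that $d$ entities, using levels $\tau_1,\dots,\tau_d$, divide a loss $X\in\mathcal X_p$. Their least total capital is the inf-convolution
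$$R(X)=\inf\Big\{\sum_{i=1}^dq_{\tau_i}(X_i;p):\ X_i\in\mathcal X_p,\ \sum_{i=1}^dX_i=X\Big\}.$$

### 3.1. Fixed levels

**Theorem 2.** *Let $X\in\mathcal X_p$, $\varepsilon_i=\varepsilon_p(\tau_i)$ and $\varepsilon=\sum_i\varepsilon_i$. Then*
$$R(X)=\begin{cases}q_\tau(X;p),\ \text{ where }\varepsilon_p(\tau)=\varepsilon,&\text{if }\varepsilon<1,\\ \operatorname{ess\,inf}X&\text{if }\varepsilon=1,\\ -\infty&\text{if }\varepsilon>1.\end{cases}$$
*Assume further that $\varepsilon<1$. Put $m=R(X)$ and $Y=X-m$, and let $D=\{Y>0\}$ if $p<2$ and $D=\{Y<0\}$ if $p>2$. The infimum is attained, and the optimal allocations are exactly those almost surely of the form*
$$X_i=m_i+\frac{\varepsilon_i}{\varepsilon}\,Y\mathbb 1_{D^c}+\frac{\mathbb 1_{B_i}-\varepsilon_i}{1-\varepsilon}\,Y\mathbb 1_D,\tag{4}$$
*where the constants $m_i$ sum to $m$ and $B_1,\dots,B_d$ is a partition of $D$ with*
$$\mathbb E\big(|Y|^{p-1}\mathbb 1_{B_i}\big)=\frac{\varepsilon_i}{\varepsilon}\,\mathbb E\big(|Y|^{p-1}\mathbb 1_D\big).\tag{5}$$

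In particular, the level in (3) cannot be raised, whatever the nonconstant aggregate loss. For $p<2$, outcomes below $m$ are shared proportionally. Above $m$, one entity bears the whole excess and also pays the others.

With a common level $\tau$, capital can be driven to $-\infty$ for a bounded loss exactly when
$$d>1+\Big(\frac{\tau}{1-\tau}\Big)^{1/|p-2|}.$$
At $\tau=0.99$, the right-hand side is $100$ in the limit $p\downarrow1$, $9802$ for $p=1.5$, and about $9.6\times10^7$ for $p=1.75$. This quantifies regulatory arbitrage in the sense of Wang [21]. It is essential that all entities use the same power.

**Proposition 1.** *Let $1<p_1<p_2$, where the value $2$ is allowed, and let $X\in\mathcal X_{p_1}$. For all levels $\tau_1,\tau_2$,*
$$\inf_{Z\in L^\infty}\{q_{\tau_1}(X+Z;p_1)+q_{\tau_2}(-Z;p_2)\}=-\infty.$$

### 3.2. Extreme levels

Write $R_{\tau,d}$ for $R$ when all $d$ levels equal $\tau$. We use the heavy tail condition of [8]:

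$\mathcal C_1(\gamma)$: the survival function $\overline F$ of $X$ is continuous and regularly varying at $+\infty$ with index $-1/\gamma<0$.

Corollary 1 of [8] states that if, in addition, $\gamma<1/(p-1)$ and $\mathbb EX_-^{p-1}<\infty$, then
$$\lim_{\tau\uparrow1}\frac{q_\tau(X;p)}{q_\tau(X;1)}=C(\gamma;p):=\Big[\frac{\mathrm B(p,\gamma^{-1}-p+1)}{\gamma}\Big]^{\gamma},\tag{6}$$
where $\mathrm B$ is the Beta function.

**Corollary 1.** *Under the conditions of* (6),
$$\lim_{\tau\uparrow1}\frac{R_{\tau,d}(X)}{q_\tau(X;p)}=d^{-\gamma|p-2|}.$$
*If $p<2$ and $X\ge0$, the limit is unchanged when allocations must satisfy $0\le X_i\le X$.*

This gives a criterion for choosing $p$ that complements the statistical criteria of [8]. With $\gamma=1/3$, splitting into ten entities asymptotically removes $54\%$ of the capital under Value at Risk and $32\%$ when $p=1.5$. Since $R_{\tau,d}(X)$ is itself an $L^p$-quantile at a known level, the extrapolated estimators of [8] apply to it.

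The addition law also bounds the failure of subadditivity without any tail assumption.

**Corollary 2.** *Let $1<p<2$, $\varepsilon=\varepsilon_p(\tau)$ and $d\varepsilon<1$. The least constant $K$ such that $q_\tau(\sum_iX_i;p)\le K\sum_iq_\tau(X_i;p)$ for all non-negative $X_1,\dots,X_d\in\mathcal X_p$ satisfies*
$$d^{\frac{2-p}{p-1}}\le K\le\Big(\frac{d(1-\varepsilon)}{1-d\varepsilon}\Big)^{\frac{2-p}{p-1}}.$$
*In particular, $K\to d^{(2-p)/(p-1)}$ as $\tau\uparrow1$.*

### 3.3. Which M-quantiles have an addition law?

Let $\psi$ be continuous and strictly increasing on $[0,\infty)$, with $\psi(0)=0$. For bounded $X$, the M-quantile $q^\psi_\tau(X)$ is the unique solution $m$ of
$$\tau\,\mathbb E\psi((X-m)_+)=(1-\tau)\,\mathbb E\psi((X-m)_-).$$
Its influence function is the odd extension of $\psi$. In the next result, losses and allocations are bounded.

**Theorem 3.** *The following are equivalent:*

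- *for each $d\in\{2,3\}$, there are levels $\tau$ arbitrarily close to $1$ at which the inf-convolution of $d$ copies of $q_\tau^\psi$ equals $q^\psi_{\tau'}$ for some level $\tau'$;*
- *$\psi(x)=cx^{p-1}$ for some $c>0$ and $p>1$, where $p=2$ is allowed.*

No homogeneity, convexity or smoothness of $\psi$ is assumed, and the dependence of $\tau'$ on $\tau$ is unrestricted.

## 4. Recovering a coherent risk measure from $L^p$-quantiles

Expected Shortfall is the smallest law-invariant convex risk measure above Value at Risk (Föllmer and Schied [13], Section 4.5). In general a smallest majorant need not exist, since an infimum of convex functionals need not be convex. Wang *et al.* [22] found the smallest coherent majorants of distortion risk measures and of convex shortfall risk measures. Neither class contains our $L^p$-quantiles.

For $X\in L^{\max(1,p-1)}$, take the supremum over all sub-$\sigma$-fields $\mathcal G$:
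$$\overline q_\tau(X;p)=\sup_{\mathcal G}\,q_\tau\big(\mathbb E(X\mid\mathcal G);p\big).$$
Let $\lambda(x)=\tau x_+^{p-1}-(1-\tau)x_-^{p-1}$. Let $L$ be its tangent line at $1$ if $p<2$ and at $-1$ if $p>2$, and set $\varphi=\max(\lambda,L)$.

**Theorem 4.** *The functional $\overline q_\tau(\cdot\,;p)$ is a finite, law-invariant, coherent risk measure on $L^{\max(1,p-1)}$, and*
$$\overline q_\tau(X;p)=\inf\Big\{m:\ \mathbb E\,\varphi\Big(\frac{X-m}{t}\Big)\le0\ \text{ for some }t>0\Big\}.\tag{7}$$
*On $L^\infty$, it is the smallest law-invariant convex risk measure dominating $q_\tau(\cdot\,;p)$.*

The proof uses two ideas from Bayesian persuasion: convex majorants as certificates of optimality (Dworczak and Martini [9]), and the pooling of one tail for S-shaped objectives (Kolotilin *et al.* [15]). Coherence arises because all the certificates needed here are dilations of the single function $\varphi$.

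**Proposition 2.** *Assume that $X\in L^{\max(1,p-1)}$ satisfies $\mathcal C_1(\gamma)$ with $\gamma<1/\max(1,p-1)$, and put $a=(p-1)\gamma$. Then*
$$\lim_{\tau\uparrow1}\frac{\overline q_\tau(X;p)}{q_\tau(X;1)}=\begin{cases}a^a(1-a)^{1-a}/(1-\gamma)&\text{if }1<p<2,\\ C(\gamma;p)&\text{if }p>2.\end{cases}$$

The first expression runs from the Expected Shortfall constant $1/(1-\gamma)$ to the expectile constant $(\gamma^{-1}-1)^{-\gamma}$. With $\gamma=1/3$, coherence asymptotically costs $50\%$ more capital for Value at Risk, but only $14\%$ more for $p=1.5$.

## 5. Recovering eigenvalue inequalities from $L^p$-quantiles

For a Hermitian matrix $A$, let $q_\tau(A;p)$ be the $L^p$-quantile of the empirical distribution of its eigenvalues. Theorem 1 covers commuting matrices. The addition law survives without commutativity.

**Theorem 5.** *Let $A_1,\dots,A_d$ be Hermitian $n\times n$ matrices, and assume that $\varepsilon_p(\tau)=\sum_i\varepsilon_p(\tau_i)$. Then*
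$$q_\tau(A_1+\dots+A_d;p)\le\sum_{i=1}^dq_{\tau_i}(A_i;p).$$

For $p=1$, the corresponding statement is Weyl's inequality $\mu_{i+j-1}(A_1+A_2)\le\mu_i(A_1)+\mu_j(A_2)$ for decreasingly ordered eigenvalues.

The closest earlier result is due to Elphick *et al.* [10], where the same exponent appears. For a non-empty graph with adjacency matrix $A$ and chromatic number $\chi$, and for $r>0$, $r\ne1$, they prove
$$\chi\ge1+\max\Big\{\frac{\operatorname{tr}A_+^r}{\operatorname{tr}A_-^r},\frac{\operatorname{tr}A_-^r}{\operatorname{tr}A_+^r}\Big\}^{1/|r-1|},\tag{8}$$
and indeed the stronger bound with the projective rank in place of $\chi$. There are $\chi$ unitary conjugates of $A$ that sum to zero (Wocjan and Elphick [24]). Hence (8) is the special case of Lemma 2 below with equal weights and unitarily equivalent matrices, applied to $\pm A$.

## Appendix: Proofs

Put $r=p-1$, and let $\sigma=1$ if $r<1$ and $\sigma=-1$ if $r>1$. Write $Q_\varepsilon=q_\tau(\cdot\,;p)$ when $\varepsilon=\varepsilon_p(\tau)$, so that
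$$\theta:=\frac{1-\tau}{\tau}=\Big(\frac{\varepsilon}{1-\varepsilon}\Big)^{|1-r|}.\tag{9}$$
Define
$$g_\varepsilon(y)=(1-\varepsilon)^{1-r}y_+^r-\varepsilon^{1-r}y_-^r,\qquad\ell_\varepsilon(x)=\sigma g_\varepsilon(\sigma x).$$
Then $\ell_\varepsilon$ is a positive multiple of $x_+^r-\theta x_-^r$, and $\ell_{1-\varepsilon}(-x)=-\ell_\varepsilon(x)$. By (2),
$$\mathbb E\,\ell_\varepsilon(X-m)\ \text{ has the sign of }\ Q_\varepsilon(X)-m.\tag{10}$$
It follows that $Q_\varepsilon$ is translation equivariant and positively homogeneous. Also, $Q_\varepsilon(X)$ is nonincreasing in $\varepsilon$, strictly so for nonconstant $X$. Finally, $Q_\varepsilon(X_k)\to Q_\varepsilon(X)$ whenever $\mathbb E\ell_\varepsilon(X_k-m)\to\mathbb E\ell_\varepsilon(X-m)$ for every $m$.

### A.1. The addition law and risk sharing

**Lemma 1.** *Let $(w_i)$ be at least two positive weights summing to $1$, and let $\sum_ix_i=0$. Then $\sum_i\ell_{w_i}(x_i)\ge0$. Equality holds if and only if there are $c\ge0$ and $j$ such that $\sigma x_i=c(\mathbb 1_{\{i=j\}}-w_i)$ for all $i$.*

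*Proof.* Let $y_i=\sigma x_i$, not all zero. Put $M=\sum_i(y_i)_+=\sum_i(y_i)_-$ and $W=\sum_{y_i<0}w_i$. If $r<1$, then
$$\sum_iw_i^{1-r}(y_i)_-^r\le W^{1-r}M^r\le W^{1-r}\sum_i(y_i)_+^r\le\sum_i(1-w_i)^{1-r}(y_i)_+^r.$$
The first step is Jensen's inequality, the second is subadditivity of $y^r$, and the third holds because $W\le1-w_i$ when $y_i>0$. If $r>1$, all three steps are reversed. In both cases the claimed inequality follows.

Equality in the three steps means, respectively, that $y_i/w_i$ is constant over the negative coordinates, that exactly one coordinate $j$ is positive, and that $W=1-w_j$. This is the stated form. ∎

Let $\varepsilon=\sum_{i=1}^d\varepsilon_i<1$ and $x=\sum_{i=1}^dx_i$. Adding the coordinate $-x$ with weight $1-\varepsilon$ gives
$$\ell_\varepsilon(x)\le\sum_{i=1}^d\ell_{\varepsilon_i}(x_i).\tag{11}$$
If $\sigma x\le0$, equality holds exactly when $x_i=\varepsilon_ix/\varepsilon$ for all $i$. If $\sigma x>0$, it holds exactly when, for some $j$, $x_i=(\mathbb 1_{\{i=j\}}-\varepsilon_i)x/(1-\varepsilon)$ for all $i$.

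*Proof of Theorem 1.* Let $\varepsilon_i=\varepsilon_p(\tau_i)$ and $m_i=Q_{\varepsilon_i}(X_i)$. Apply (11) to $X_i-m_i$ and take expectations. This gives $\mathbb E\ell_\varepsilon(\sum_iX_i-\sum_im_i)\le0$, and (10) concludes. ∎

*Proof of Theorem 2.* **The case $\varepsilon<1$.** Theorem 1 gives $R(X)\ge m:=Q_\varepsilon(X)$. For any partition $(B_i)$ of $D$, the variables in (4) sum to $X$. Let $a$, $a_i$ and $b$ be the integrals of $|Y|^r$ over $D$, $B_i$ and $D^c$. By (10), $(1-\varepsilon)^{1-r}a=\varepsilon^{1-r}b$. Hence
$$\sigma\,\mathbb E\ell_{\varepsilon_i}(X_i-m_i)=\frac{(1-\varepsilon_i)a_i-\varepsilon_i(a-a_i)}{(1-\varepsilon)^r}-\frac{\varepsilon_ib}{\varepsilon^r}=\frac{a_i-\varepsilon_ia/\varepsilon}{(1-\varepsilon)^r}.\tag{12}$$
Thus $Q_{\varepsilon_i}(X_i)=m_i$ for all $i$ if and only if (5) holds. A partition satisfying (5) exists because the measure $|Y|^r\,d\mathbb P$ is atomless. So $R(X)=m$, and these allocations are optimal.

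Conversely, let $(X_i)$ be optimal and put $m_i=Q_{\varepsilon_i}(X_i)$, so that $\sum_im_i=m$. The variable $\sum_i\ell_{\varepsilon_i}(X_i-m_i)-\ell_\varepsilon(Y)$ is non-negative with mean zero, so it vanishes almost surely. The equality case of (11) gives (4), and (12) gives (5).

**The case $\varepsilon=1$.** Take any allocation and put $m_i=Q_{\varepsilon_i}(X_i)$. If $\sum_im_i<\operatorname{ess\,inf}X$, then Lemma 1 and strict monotonicity of the $\ell_{\varepsilon_i}$ give $\sum_i\ell_{\varepsilon_i}(X_i-m_i)>0$ almost surely. This is impossible, since the mean is zero. Hence $R(X)\ge\operatorname{ess\,inf}X$.

For $t\in(0,1)$ we have $Q_{\varepsilon_i}\le Q_{t\varepsilon_i}$, so $R(X)\le Q_t(X)$ by the first case. If $m>\operatorname{ess\,inf}X$, then $\mathbb E(X-m)_-^r>0$, and therefore $Q_t(X)<m$ for $t$ close to $1$.

**The case $\varepsilon>1$.** Choose a partition $(B_i)$ of the whole space with $\mathbb P(B_i)=\pi_i:=\varepsilon_i/\varepsilon$, and set $Z_i=\sigma(\mathbb 1_{B_i}-\pi_i)$. Then $\sum_iZ_i=0$ and $\mathbb E\ell_{\pi_i}(Z_i)=0$. Since $\varepsilon_i>\pi_i$, we have $Q_{\varepsilon_i}(Z_i)<0$. The allocation $(tZ_1+X,tZ_2,\dots,tZ_d)$ has total capital
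$$t\Big\{Q_{\varepsilon_1}(Z_1+X/t)+\sum_{i\ge2}Q_{\varepsilon_i}(Z_i)\Big\}.$$
By dominated convergence, the term in braces has a negative limit as $t\to\infty$. ∎

*Proof of Proposition 1.* Let $\lambda_i(x)=\tau_ix_+^{p_i-1}-(1-\tau_i)x_-^{p_i-1}$. Choose $s\in(p_1-1,p_2-1)$ and $Z_k=k\mathbb 1_{B_k}$ with $\mathbb P(B_k)=k^{-s}$. For every $m$,
$$\mathbb E\lambda_1(X+Z_k-m)\to\mathbb E\lambda_1(X-m),\qquad\mathbb E\lambda_2(-Z_k-m)\to-\infty,$$
because $k^{p_1-1-s}\to0$ and $k^{p_2-1-s}\to\infty$. So the first capital converges to $q_{\tau_1}(X;p_1)$ and the second to $-\infty$. ∎

*Proof of Corollary 1.* For $\tau$ close to $1$, we have $R_{\tau,d}(X)=q_{\tau'}(X;p)$ with $\varepsilon_p(\tau')=d\varepsilon_p(\tau)$. By (9), $1-\tau'\sim d^{|p-2|}(1-\tau)$. The limit follows from (6), since $q_\tau(X;1)$ is regularly varying with index $\gamma$ as a function of $1/(1-\tau)$.

For the last claim, define $\tau''$ by $(1-\tau'')/\tau''=d^{1-r}\theta$ and let $m=q_{\tau''}(X;p)$. Split $\{X>m\}$ into sets $B_i$ carrying equal shares of $\mathbb E(X-m)_+^r$, and put
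$$X_i=\min(X,m)/d+(X-m)\mathbb 1_{B_i}\in[0,X].$$
These variables sum to $X$, and (2) gives $q_\tau(X_i;p)=m/d$. Their total capital is $m$, which has the required asymptotics because $1-\tau''\sim1-\tau'$. ∎

*Proof of Corollary 2.* Let $S=\sum_iX_i$, $m=Q_\varepsilon(S)$ and $m'=Q_{d\varepsilon}(S)$. Let $\theta'$ correspond to $d\varepsilon$ in (9). If $S$ is nonconstant, then $0<m'\le m$ and
$$\theta m^r\,\mathbb E(1-S/m)_+^r=\mathbb E(S-m)_+^r\le\mathbb E(S-m')_+^r\le\theta'(m')^r\,\mathbb E(1-S/m)_+^r,$$
where the last step uses (2) at $m'$. The common expectation is positive, so $m\le(\theta'/\theta)^{1/r}m'$. This also holds for constant $S$, and Theorem 1 gives the upper bound.

The $L^p$-quantile of the indicator of an event of probability $u$ is asymptotic to $(u/\theta)^{1/r}$ as $u\downarrow0$. Indicators of $d$ disjoint such events give $K\ge d^{1/r-1}$. ∎

### A.2. Proof of Theorem 3

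Powers have the stated property. For $p\ne2$ this follows from Theorem 2, since (4) is bounded when $X$ is. For $p=2$ it follows from subadditivity. We prove the converse in three steps.

**Step 1: a pointwise identity.** Fix $d\in\{2,3\}$ and an admissible pair $\tau,\tau'$. Put $\theta=(1-\tau)/\tau$ and $\theta'=(1-\tau')/\tau'$. Call $(x_1,\dots,x_d)$ a split of $\sum_ix_i$, and define
$$\lambda_\theta(x)=\psi(x_+)-\theta\psi(x_-),\qquad h_\theta(x)=\inf_{\text{splits of }x}\ \sum_i\lambda_\theta(x_i)\in[-\infty,\infty).$$
We claim that, for $X$ taking finitely many values,
$$\mathbb Eh_\theta(X)<0\iff\mathbb E\lambda_{\theta'}(X)<0.\tag{13}$$

Suppose that the left side holds. Choose a split of each value $x$ so that the average cost is negative. Cut $\{X=x\}$ into $d$ equally likely pieces, and use the $d$ cyclic shifts of the split on them. The resulting allocation has $\mathbb E\lambda_\theta(X_i)<0$ for each $i$. Thus $q^\psi_{\tau'}(X)\le\sum_iq_\tau^\psi(X_i)<0$, which is the right side.

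Suppose that the right side holds. Then some allocation has negative total capital. After transferring constants, each $q^\psi_\tau(X_i)$ is negative. Hence $\mathbb Eh_\theta(X)\le\sum_i\mathbb E\lambda_\theta(X_i)<0$, which proves (13).

Let $x,y>0$. Constants in (13) give $h_\theta(x)\ge0>h_\theta(-y)$. Variables with values $x$ and $-y$ then show that $h_\theta(-y)$ is finite and that
$$\frac{h_\theta(x)}{|h_\theta(-y)|}=\frac{\psi(x)}{\theta'\psi(y)}.$$
So $h_\theta(x)$ and $h_\theta(-x)$ are both constant multiples of $\psi(x)$ on $(0,\infty)$.

**Step 2: extreme levels.** Let $\underline\psi_k(x)$ and $\overline\psi_k(x)$ be the minimum and maximum of $\sum_i\psi(x_i)$ over splits of $x$ into $k$ non-negative parts. Both are continuous and nondecreasing. Fix an admissible $\theta_0$, and let $\theta\downarrow0$ through admissible values. For a split, write $U=\sum_i\psi((x_i)_+)$ and $V=\sum_i\psi((x_i)_-)$.

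Every split of $x>0$ has $U\ge\underline\psi_d(x)$. It also has $U\ge\theta_0V$, because $h_{\theta_0}(x)\ge0$. Therefore
$$(1-\theta/\theta_0)\,\underline\psi_d(x)\le h_\theta(x)\le\underline\psi_d(x).$$

Next, taking the supremum over splits of $-x$,
$$-h_\theta(-x)/\theta=\sup\,(V-U/\theta)\ge\overline\psi_d(x).$$
Only splits with $V\ge U/\theta$ matter here. They satisfy $(1/\theta-1/\theta_0)U\le-h_{\theta_0}(-x)/\theta_0$. So $U$, and with it $\sum_i(x_i)_+$, tends to zero uniformly over these splits. It follows that $V\le\overline\psi_d(x+o(1))$, and hence $-h_\theta(-x)/\theta\to\overline\psi_d(x)$.

Together with Step 1, these limits give constants $0<c_d\le1\le C_d$ such that
$$\underline\psi_d=c_d\psi,\qquad\overline\psi_d=C_d\psi,\qquad d=2,3.\tag{14}$$
By induction, $\underline\psi_{2^k}=c_2^k\psi$ and $\overline\psi_{2^k}=C_2^k\psi$.

**Step 3: convexity or concavity.** If $c_2=C_2=1$, then $\psi$ is additive, hence linear.

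Suppose that $c_2<1$. Take minimizing splits $(x_i)$ of $x$ and $(y_i)$ of $y$ into $2^k$ parts. Since $\psi(x_i)\le c_2^k\psi(x)$, and likewise for $y$, the largest part $\delta_k$ tends to zero. Choose signs successively so that $|\sum_i\pm(x_i-y_i)|\le\delta_k$, and exchange $x_i$ with $y_i$ wherever the sign is negative. This produces splits of two numbers $u_k,v_k\to(x+y)/2$ with unchanged total cost. Thus
$$c_2^k\{\psi(u_k)+\psi(v_k)\}\le c_2^k\{\psi(x)+\psi(y)\}.$$
Dividing by $c_2^k$ and letting $k\to\infty$ shows that $\psi$ is midpoint convex, hence convex.

Suppose that $C_2>1$. A maximizing split of $x$ into $2^k$ parts with one part at least $\delta>0$ would give $C_2^k\psi(x)\le\psi(x)+C_2^k\psi(x-\delta)$, which fails for large $k$. So the largest part again tends to zero, and the same exchange shows that $\psi$ is concave.

In the convex case $\underline\psi_d(x)=d\psi(x/d)$, and in the concave case $\overline\psi_d(x)=d\psi(x/d)$. By (14), the ratio $\psi(tx)/\psi(x)$ does not depend on $x$ for $t=1/2$ and $t=1/3$. The set of such $t$ is a closed multiplicative group, so it is all of $(0,\infty)$. Hence $\psi/\psi(1)$ is continuous, strictly increasing and multiplicative, that is, a positive power. ∎

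### A.3. The coherent majorant

*Proof of Theorem 4.* On $\{\sigma x\ge0\}$ the function $\lambda$ is concave, so $\lambda\le L$ there, strictly at $0$. On the opposite half-line, $\lambda-L$ is convex and tends to $+\infty$. Hence there is $b>0$ such that
$$\varphi=L\ \text{ on }\{\sigma x\ge-b\},\qquad\varphi=\lambda\ \text{ on }\{\sigma x\le-b\}.$$
The function $(\lambda-L)_+$ is convex on two overlapping half-lines that cover $\mathbb R$, so $\varphi=L+(\lambda-L)_+$ is convex. It is also increasing, tends to $-\infty$ at $-\infty$, and is $O(1+|x|^{\max(1,r)})$.

Let $\mathcal A$ be the set of $X$ with $\mathbb E\varphi(X/t)\le0$ for some $t>0$. It is a cone, and it is stable under decreasing $X$. If $t$ and $t'$ work for $X$ and $X'$, then $t+t'$ works for $X+X'$, by convexity.

Write $\rho(X)$ for the right side of (7). Monotone convergence gives $\rho(X)<\infty$. If $X-m\in\mathcal A$, then $\lambda\le\varphi$ and Jensen's inequality give $q_\tau(\mathbb E(X\mid\mathcal G);p)\le m$ for every $\mathcal G$. Thus $\mathbb EX\le\overline q_\tau(X;p)\le\rho(X)$. Consequently $\rho$ is finite, law-invariant and coherent.

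To prove $\rho\le\overline q_\tau$, it suffices by translation to show that $\overline q_\tau(X;p)<0$ implies $X\in\mathcal A$. In this situation $\mathbb EX<0$. Put $Z=\sigma X$. If $Z\le0$ almost surely, then $\sigma=1$ and $\mathbb E\varphi(X/t)\to-\infty$ as $t\downarrow0$, so we are done.

Otherwise, let $k(t)=\mathbb E[(Z-t)\mathbb 1_{\{Z>-bt\}}]$. This function is left-continuous, with $k(0+)=\mathbb EZ_+>0$ and $k(\infty)=-\infty$. At $t=\sup\{s:k(s)>0\}$ we have $k(t)\ge0\ge k(t+)$. As the space is atomless, there is an event $B$ with
$$\{Z>-bt\}\subset B\subset\{Z\ge-bt\},\qquad\mathbb P(B)>0,\qquad\mathbb E(Z\mid B)=t.$$
The variable $Y=\sigma t\,\mathbb 1_B+X\mathbb 1_{B^c}$ is a conditional expectation of $X$, so $q_\tau(Y;p)<0$. Since $L$ is affine and $L(\sigma)=\lambda(\sigma)$,
$$\mathbb E\varphi(X/t)=\mathbb P(B)\lambda(\sigma)+\mathbb E[\lambda(X/t)\mathbb 1_{B^c}]=\mathbb E\lambda(Y/t)<0.$$
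This proves (7).

Finally, every law-invariant convex risk measure $\rho'$ on $L^\infty$ of an atomless space satisfies $\rho'(\mathbb E(X\mid\mathcal G))\le\rho'(X)$; see [13], Section 4.5, and Svindland [20]. So $\rho'\ge q_\tau(\cdot\,;p)$ implies $\rho'\ge\overline q_\tau(\cdot\,;p)$. ∎

*Proof of Proposition 2.* Let $Y$ range over the conditional expectations of $X$. For $m>\mathbb EX$,
$$\overline q_\tau(X;p)\le m\iff J(m):=\sup_Y\frac{\mathbb E(Y-m)_+^r}{\mathbb E(Y-m)_-^r}\le\theta.$$
As $m\to\infty$, the denominator is asymptotic to $m^r$, uniformly in $Y$. For $r<1$, this follows from $|(1-y)_+^r-1|\le|y|^r$ and $\mathbb E|Y|^r\le(\mathbb E|X|)^r$. For $r>1$, it follows from Minkowski's inequality and $\|Y\|_r\le\|X\|_r$.

We will find $K_0$ with $J(m)\sim K_0\overline F(m)$. Then $J(c\,q_\tau(X;1))/\theta\to K_0c^{-1/\gamma}$ for every $c>0$, so the required limit is $K_0^\gamma$.

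If $r>1$, the numerator is largest at $Y=X$. Potter's bounds ([5], Theorem 1.5.6) give
$$\mathbb E(X/m-1)_+^r=\int_1^\infty r(y-1)^{r-1}\overline F(my)\,dy\sim r\,\mathrm B(r,\gamma^{-1}-r)\,\overline F(m).$$
Hence $K_0^\gamma=C(\gamma;p)$.

If $r<1$, let $e(\beta)$ be the mean of $X$ on its upper tail of probability $\beta$. Jensen's inequality on $\{Y>m\}$ bounds the numerator by $\beta(e(\beta)-m)_+^r$, where $\beta=\mathbb P(Y>m)$. Conversely, replacing $X$ by $e(\beta)$ on that tail yields at least this value, for any $\beta$. Writing $\beta(\cdot)$ for the inverse of $e$, we obtain
$$J(m)\sim\sup_{y\ge1}\,(y-1)^r\beta(my).$$
Karamata's theorem gives $e(\beta)\sim q_{1-\beta}(X;1)/(1-\gamma)$, so $\beta(x)\sim(1-\gamma)^{-1/\gamma}\overline F(x)$. The function $x^r\beta(x)$ is regularly varying with negative index. Hence $y^r\beta(my)/\beta(m)\to y^{r-1/\gamma}$ uniformly on $[1,\infty)$ ([5], Theorem 1.5.2), and
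$$K_0=(1-\gamma)^{-1/\gamma}\sup_{y\ge1}\,(y-1)^ry^{-1/\gamma}.$$
The supremum is attained at $y=1/(1-a)$, which gives the stated constant. ∎

### A.4. The matrix inequality

We use the following results on positive semidefinite matrices.

- **(M1)** (Frank and Lieb [14], Proposition 3.) With $t=(1-r)/r$, the map $\Phi(G,V)=\operatorname{tr}(V^{t/2}GV^{t/2})^r$, for $V>0$, is jointly concave if $1/2\le r<1$ and jointly convex if $r>1$. Being homogeneous of degree one, it is superadditive or subadditive, respectively.
- **(M2)** (McCarthy [19].) We have $\operatorname{tr}(G+H)^s\le\operatorname{tr}G^s+\operatorname{tr}H^s$ for $0<s\le1$, and the reverse inequality for $s\ge1$.
- **(M3)** (Bhatia [4], Chapters III and V.) For $V>0$, the map $V\mapsto V^t$ preserves order if $0\le t\le1$ and reverses it if $-1\le t\le0$. The map $G\mapsto\operatorname{tr}G^s$ is increasing for $s>0$.

**Lemma 2.** *Let $(w_i)$ be as in Lemma 1, and let $(A_i)$ be Hermitian $n\times n$ matrices summing to zero. Then $\sum_i\operatorname{tr}\ell_{w_i}(A_i)\ge0$.*

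*Proof.* Let $P_i$ and $N_i$ be the positive and negative parts of $\sigma A_i$, so that $P_iN_i=0$. Put $M=\sum_iP_i=\sum_iN_i$. We must show that
$$\sum_iw_i^{1-r}\operatorname{tr}N_i^r\le\sum_i(1-w_i)^{1-r}\operatorname{tr}P_i^r\tag{15}$$
if $r<1$, and the reverse inequality if $r>1$.

**The case $r\ge1/2$.** Let $F_i$ be the orthogonal projection onto the range of $P_i$, and fix $\eta\in(0,1)$. Set $V_i=w_i(I-\eta F_i)$ and $W=\sum_iV_i$. Then $0<W\le I-\eta w_iF_i$ for each $i$, and $\Phi(N_i,V_i)=w_i^{1-r}\operatorname{tr}N_i^r$.

If $r<1$, then $0<t\le1$. Applying (M1), (M2) and (M3) in turn gives
$$\sum_iw_i^{1-r}\operatorname{tr}N_i^r\le\Phi(M,W)\le\sum_i\operatorname{tr}\big(P_i^{1/2}W^tP_i^{1/2}\big)^r\le\sum_i(1-\eta w_i)^{1-r}\operatorname{tr}P_i^r.$$
The middle step also uses that $W^{t/2}P_iW^{t/2}$ and $P_i^{1/2}W^tP_i^{1/2}$ have the same eigenvalues. If $r>1$, then $-1<t<0$ and all three inequalities are reversed. Letting $\eta\uparrow1$ finishes this case.

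**The case $r<1/2$.** Put $s=r/(1-r)<1$. Let $G\ge0$ have range projection $E$, and let $T>0$ and $w>0$. We first show that
$$w^{1-r}\operatorname{tr}G^r\le r\operatorname{tr}(GT^{-1})+(1-r)\,w\operatorname{tr}(ETE)^s.\tag{16}$$
Choose an orthonormal basis of the range of $E$ that diagonalizes $ETE$, with eigenvalues $t_k$. Let $b_k$ be the diagonal entries of $G$ in this basis. Concavity gives $\operatorname{tr}G^r\le\sum_kb_k^r$. The Schur complement formula gives $ET^{-1}E\ge(ETE)^{-1}$ on the range of $E$, so $\operatorname{tr}(GT^{-1})\ge\sum_kb_k/t_k$. Now (16) follows by summing the weighted arithmetic–geometric mean inequalities
$$w^{1-r}b_k^r\le rb_k/t_k+(1-r)wt_k^s.$$

Set $T_j=(P_j/(1-w_j))^{1-r}$ and $T=\delta I+\sum_jT_j$, with $\delta>0$. Let $\Sigma$ denote the right side of (15). Since $T\ge\delta I+T_j$,
$$\operatorname{tr}(MT^{-1})\le\sum_j\operatorname{tr}\big(P_j(\delta I+T_j)^{-1}\big)\le\Sigma.$$
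Let $E_i$ be the range projection of $N_i$. Then $E_iT_iE_i=0$. Also $\operatorname{tr}(E_iT_jE_i)^s=\operatorname{tr}(T_j^{1/2}E_iT_j^{1/2})^s\le\operatorname{tr}T_j^s$. By (M2),
$$\sum_iw_i\operatorname{tr}(E_iTE_i)^s\le n\delta^s+\sum_iw_i\sum_{j\ne i}\operatorname{tr}T_j^s=n\delta^s+\sum_j(1-w_j)\operatorname{tr}T_j^s=n\delta^s+\Sigma.$$
Sum (16) over $(G,w)=(N_i,w_i)$ and use these two bounds. The left side of (15) is at most $\Sigma+(1-r)n\delta^s$. Let $\delta\downarrow0$. ∎

*Proof of Theorem 5.* Let $m_i=q_{\tau_i}(A_i;p)$ and $\varepsilon=\varepsilon_p(\tau)$. Apply Lemma 2 to the matrices $A_i-m_iI$, with weights $\varepsilon_p(\tau_i)$, and to minus their sum, with weight $1-\varepsilon$. This gives $\operatorname{tr}\ell_\varepsilon(\sum_iA_i-\sum_im_iI)\le0$, and (10) concludes. ∎
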